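# Jointly pseudo-optimal models in double-sided frequency-weighted $\mathcal H_2$ model order reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-POWI algorithm of Zulfiqar, Sreeram, Ahmad and Du treats double-sided frequency-weighted model reduction by seeking a model that meets two single-sided optimality conditions, one for each weight. It meets them only approximately. We ask whether accurate models that meet both conditions exactly exist, and whether the conditions say anything about the double-sided error. Let the stable system have $m$ inputs and $p$ outputs, let the stable rational weights have orders $n_v,n_w$ and no common pole, and put $N=pn_v+mn_w$. We prove that every stable model of order $\rho$ can be replaced by a stable model of order at most $\min(m,p)(\rho+N)$ that satisfies both conditions exactly and has no larger unweighted, single-sided or double-sided $\mathcal H_2$ error. In the scalar case, with nonconstant weights free of all-pass factors, every stable model of order at least $2N-1$ that satisfies both conditions minimizes the double-sided error among all models with its poles. This threshold is sharp: for suitable weights, a model of any smaller positive order can satisfy both conditions and be worse than the zero model. For generic scalar weights and $\rho\ge 2N-1$, the $N$ additional states are necessary in the worst case, even if the error may grow by any constant factor. The existence proof is topological and does not provide a fast algorithm.

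*Keywords:* $\mathcal H_2$-optimal, frequency-weighted, model reduction, pseudo-optimal, Borsuk–Ulam theorem.

## 1. Introduction

Model order reduction replaces a system $G$ with a reduced-order model (ROM) $\tilde G_r$ that is cheaper to simulate or implement. When some frequencies matter more than others, as in controller reduction, the error $E=G-\tilde G_r$ is measured through an input weight $V$ and an output weight $W$ (Enns, 1984). The double-sided $\mathcal H_2$ problem is to make $\|WEV\|_{\mathcal H_2}$ small.

Without weights, a locally optimal ROM interpolates $G$ at the mirror images of its own poles (Gugercin et al., 2008). If the poles are fixed in advance, part of the optimality conditions can be enforced by linear algebra. This is done by the pseudo-optimal rational Krylov (PORK) algorithm (Wolf, 2014).

For a single weight, the optimality conditions are due to Halevi (1992). They were put into interpolatory form by Anić et al. (2013) and Breiten et al. (2015). The heuristic of Anić et al. for single-input single-output (SISO) systems interpolates at the mirror images of the poles of the ROM and of selected poles of the system and the weight. The double-sided conditions can be found in Petersson (2013).

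Zulfiqar et al. (2021a) extended pseudo-optimality to weighted errors. Their algorithm I-POWI makes the output matrix of the ROM optimal for $\|EV\|_{\mathcal H_2}$, and O-POWI makes the input matrix optimal for $\|WE\|_{\mathcal H_2}$. For two weights they propose to impose both conditions on one ROM, in the expectation that $\|WEV\|_{\mathcal H_2}$ will then be small. We call such a ROM *jointly pseudo-optimal*. Their iteration D-POWI generally misses this target. Since the two conditions belong to different cost functions, a minimization argument does not show that an accurate ROM of this kind exists.

The closest later work is Zulfiqar et al. (2021b). It shows that a fixed point of a related projection satisfies the optimality conditions exactly, provided that the projection reproduces two cross terms of the weighted Gramians. As noted there, this hypothesis generally fails. To our knowledge, neither the existence of accurate jointly pseudo-optimal ROMs nor the consequences of the two conditions alone have been determined.

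In this paper, we address both questions. Put $N=pn_v+mn_w$, where $G$ is $p\times m$ and the weights have orders $n_v$ and $n_w$.

- If the weights have no common pole, adding at most $N$ zeros to any prescribed denominator gives an exactly jointly pseudo-optimal ROM. Each added zero costs at most $\min(m,p)$ states. This ROM minimizes the unweighted, the two single-sided and the double-sided errors for its denominator. At most $3N/2$ zeros suffice if poles are shared (Theorem 1).
- For nonconstant SISO weights with no common pole and no all-pass factor, the two single-sided conditions *force* double-sided pseudo-optimality once $r\ge 2N-1$. For matrix weights with no common pole, the same holds for $r\ge N$ outside a proper algebraic set of ROMs (Theorem 2).
- The threshold $2N-1$ is sharp for all $n_v,n_w\ge1$. If SISO weights share a pole, the implication fails at every order (Theorem 3).
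- For generic SISO weights and $\rho\ge2N-1$, a jointly pseudo-optimal ROM may need $\rho+N$ states to come within a given constant factor of the best error of order $\rho$ (Theorem 4).

The existence proof applies the Borsuk–Ulam theorem to a sphere of Blaschke products. This device comes from the theory of $n$-widths (Fisher and Micchelli, 1980). It was used for lower bounds in rational approximation by Baratchart and Seyfert (2002) and Baratchart et al. (2016). A related existence problem arises for pseudo-linear regression algorithms (Regalia et al., 1999).

## 2. Preliminaries

All systems have real coefficients. Let

$$G=C(sI-A)^{-1}B,\qquad V=C_v(sI-A_v)^{-1}B_v+D_v,\qquad W=C_w(sI-A_w)^{-1}B_w+D_w$$

have sizes $p\times m$, $m\times m$ and $p\times p$. A ROM of order $r$ is $\tilde G_r=\tilde C_r(sI-\tilde A_r)^{-1}\tilde B_r$. These realizations are minimal and their state matrices are Hurwitz. As in Zulfiqar et al. (2021a), the ROM retains any feedthrough term of $G$, so we omit that term.

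Write $F^\sim(s)=F(-s)^T$ and

$$v=VV^\sim,\quad w=W^\sim W,\quad d_v=\det(sI-A_v),\quad d_w=\det(sI-A_w),\quad d=d_vd_w .$$

In the SISO case we take the weights to be nonzero and remove their all-pass factors, which changes neither $v$ nor $w$. Then

$$v=\frac{z_v(s)}{d_v(s)d_v(-s)},\qquad w=\frac{z_w(s)}{d_w(s)d_w(-s)}\tag{2.1}$$

are in lowest terms. The polynomials $z_v,z_w$ have degrees at most $2n_v,2n_w$ and are nonnegative on the imaginary axis.

A strictly proper rational matrix is *stable* if all its poles lie in the open left half-plane, and *antistable* if they all lie in the open right half-plane. A strictly proper $F$ without imaginary poles splits as $F=[F]_++[F]_-$ into stable and antistable parts. The splitting is orthogonal for

$$\langle F,H\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}\operatorname{tr}\big(F(j\omega)H(j\omega)^*\big)\,d\omega .$$

The associated norm is $\|\cdot\|$, and $\mathcal H_2$ is the real Hilbert space obtained by completing the stable matrices. We have $\|WEV\|^2=\langle wEv,E\rangle$. For scalar $F$ and $\sigma>0$,

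$$\Big\langle F,\frac1{s+\sigma}\Big\rangle=[F]_+(\sigma),\qquad \Big\langle F,\frac1{\sigma-s}\Big\rangle=[F]_-(-\sigma).\tag{2.2}$$

If $A_1,A_2$ are Hurwitz and $A_1Z+ZA_2^T+M=0$, then

$$(sI-A_1)^{-1}M(-sI-A_2^T)^{-1}=(sI-A_1)^{-1}Z+Z(-sI-A_2^T)^{-1},\tag{2.3}$$

and the integral of the left side over $s=j\omega$ against $d\omega/2\pi$ is $Z$.

Let $P_v$ be the controllability Gramian of $V$ and $Q_w$ the observability Gramian of $W$. The cross terms of the weighted Gramians solve

$$AP_{12}+P_{12}A_v^T+B(C_vP_v+D_vB_v^T)=0,\qquad A^TQ_{12}+Q_{12}A_w+C^T(B_w^TQ_w+D_w^TC_w)=0.\tag{2.4}$$

The antistable part of $v-D_vD_v^T$ is $(C_vP_v+D_vB_v^T)(-sI-A_v^T)^{-1}C_v^T$. Hence (2.3) and its transpose give

$$[Gv]_-=CP_{12}(-sI-A_v^T)^{-1}C_v^T,\qquad [wG]_-=B_w^T(-sI-A_w^T)^{-1}Q_{12}^TB.\tag{2.5}$$

These formulas apply to any stable system. For every stable $R$, the matrices $[Rv]_-$ and $[wR]_-$ therefore belong, respectively, to

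$$\mathcal A=\{X(-sI-A_v^T)^{-1}C_v^T:X\in\mathbb R^{p\times n_v}\},\qquad \mathcal B=\{B_w^T(-sI-A_w^T)^{-1}Y:Y\in\mathbb R^{n_w\times m}\}.$$

The dimensions of these spaces are $pn_v$ and $mn_w$, whose sum is $N$.

### 2.1 The conditions of D-POWI (Zulfiqar et al., 2021a)

Varying $\tilde C_r$ or $\tilde B_r$ moves the ROM within the space

$$\mathcal T_i=\{X(sI-\tilde A_r)^{-1}\tilde B_r:X\in\mathbb R^{p\times r}\}\quad\text{or}\quad \mathcal T_o=\{\tilde C_r(sI-\tilde A_r)^{-1}Y:Y\in\mathbb R^{r\times m}\}.$$

The ROM is **jointly pseudo-optimal** if $\partial\|EV\|^2/\partial\tilde C_r=0$ and $\partial\|WE\|^2/\partial\tilde B_r=0$, that is, if

$$Ev\perp\mathcal T_i\qquad\text{and}\qquad wE\perp\mathcal T_o.\tag{2.6}$$

These are the conditions that D-POWI seeks. The functions $[Ev]_+$ and $[wE]_+$ are denoted by $\mathscr F[E]$ and $\mathscr G[E]$ in that paper.

The ROM is **double-sided pseudo-optimal** if both partial derivatives of $\|WEV\|^2$ vanish, that is, if

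$$wEv\perp\mathcal T_i+\mathcal T_o.\tag{2.7}$$

By (2.3) and the integral formula following it, a stable $F$ satisfies

$$\begin{aligned}F\perp\mathcal T_i&\iff F\tilde B_r^T(-sI-\tilde A_r^T)^{-1}\text{ is stable},\\ F\perp\mathcal T_o&\iff(-sI-\tilde A_r^T)^{-1}\tilde C_r^TF\text{ is stable}.\end{aligned}\tag{2.8}$$

### 2.2 Approximation with a fixed denominator

For a monic Hurwitz polynomial $q$, with $q=1$ allowed, let $\mathcal K_q$ be the space of strictly proper $p\times m$ matrices $H$ for which $qH$ is polynomial. Every member has order at most $\min(m,p)\deg q$. Let $\Pi_q$ be the orthogonal projection onto $\mathcal K_q$, and put

$$\theta_q(s)=\frac{q(-s)}{q(s)},\qquad S_qF=[F/\theta_q]_+ .$$

The model $\Pi_qG$ is the one computed by the block form of PORK. The next two lemmas are classical; compare Baratchart et al. (2016, Section 4). We include proofs for our setting.

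**Lemma 1.** Let $F$ be stable.

(i) $F-\Pi_qF=\theta_qS_qF$. In particular, $\|S_qF\|$ is the distance from $F$ to $\mathcal K_q$, and $F\perp\mathcal K_q$ if and only if $F/\theta_q$ is stable.

(ii) $S_qG=C(sI-A)^{-1}\theta_q(-A)B$. In particular, $S_q$ maps every $\mathcal K_{q'}$ into itself.

**Proof.** (i) We have $F=\theta_q[F/\theta_q]_-+\theta_qS_qF$. The first term lies in $\mathcal K_q$, because $q(-s)[F/\theta_q]_-$ is polynomial. The second is orthogonal to $\mathcal K_q$, because $|\theta_q(j\omega)|=1$ and $H/\theta_q$ is antistable for $H\in\mathcal K_q$.

(ii) We have $1/\theta_q(s)=\theta_q(-s)$, and $(\theta_q(-s)I-\theta_q(-A))(sI-A)^{-1}$ is antistable. ∎

**Lemma 2.** Let $\mathbb S^k$ be the unit sphere in the space of real polynomials of degree at most $k$. There is an odd map $a\mapsto\phi_a$ from $\mathbb S^k$ onto $\{\pm\theta_q:\deg q\le k\}$ such that $a\mapsto[F/\phi_a]_+\in\mathcal H_2$ is continuous for every stable $F$.

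**Proof.** There is exactly one real polynomial $a^\circ$ that has no zero in the open right half-plane and satisfies $|a^\circ(j\omega)|=|a(j\omega)|$ and $a^\circ(1)>0$. It is obtained by reflecting the right half-plane zeros of $a$ and fixing the sign. The map $\phi_a=a/a^\circ$ is odd and has the stated range.

Let $a_l\to a$. The polynomials $a_l^\circ$ are bounded, and every limit point has the modulus of $a$ on the imaginary axis. By Hurwitz's theorem, a limit point has no zero in the open right half-plane, so it is positive at $1$ and equals $a^\circ$. Thus $\phi_{a_l}\to\phi_a$ at all but finitely many points of the axis. Dominated convergence completes the proof. ∎

## 3. Main Work

We first construct exact solutions of (2.6). We then determine when (2.6) implies (2.7), and show that the resulting SISO bounds cannot be improved.

### 3.1 Existence of accurate jointly pseudo-optimal models

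Define a bounded operator on $\mathcal H_2$ by

$$\Gamma R=\big([Rv]_-,\ [wR]_-,\ [wRv]_-\big).$$

It depends only on the weights. Let $\nu$ be its rank and $\eta_1\ge\eta_2\ge\cdots$ its singular values, with $\eta_l=0$ for $l>\nu$.

**Theorem 1.** The following statements hold for all $G$, $V$ and $W$ as in Section 2.

(i) $\nu\le N+\min(pn_v,mn_w)$. If the weights have no common pole, or if $m=p=1$, then $\nu\le N$.

(ii) For every monic Hurwitz $q_0$ and every integer $k\ge0$, there is a monic Hurwitz $q_1$ of degree at most $k$ such that, with $q=q_0q_1$, the error of $\tilde G_r=\Pi_qG$ satisfies

$$\|\Pi_q(Ev)\|^2+\|\Pi_q(wE)\|^2+\|\Pi_q(wEv)\|^2\le\eta_{k+1}^2\|E\|^2.\tag{3.1}$$

(iii) For $k=\nu$, this ROM is jointly pseudo-optimal and double-sided pseudo-optimal. It minimizes each of

$$\|E\|,\qquad\|EV\|,\qquad\|WE\|,\qquad\|WEV\|\tag{3.2}$$

over $\mathcal K_q$.

(iv) For every stable model $H$ of order $\rho$, there is a ROM as in (iii), of order at most $\min(m,p)(\rho+\nu)$, for which none of the errors (3.2) exceeds the corresponding error of $H$.

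**Proof.** (i) It suffices to consider stable rational $R$, since these are dense. The requirements that $Rv$ and $wR$ be stable amount to at most $N$ linear conditions. When they hold, $[wRv]_-$ lies in both $\mathcal A$ and $\mathcal B$. Its vanishing therefore adds at most $\min(pn_v,mn_w)$ conditions.

If the weights have no common pole, then $\mathcal A\cap\mathcal B=\{0\}$ and no condition is added. If $m=p=1$, the kernel of $\Gamma$ contains every stable $R$ with $R/\theta_d$ stable. By Lemma 1, these functions form a subspace of codimension $\deg d=N$.

(ii) We may assume $k\le\nu$. Let $U_1,\dots,U_k\in\mathcal H_2$ be the leading right singular vectors of $\Gamma$. By Lemma 2,

$$a\longmapsto\Big(\big\langle[G/(\theta_{q_0}\phi_a)]_+,\,U_l\big\rangle\Big)_{l=1}^k$$

is a continuous odd map from $\mathbb S^k$ to $\mathbb R^k$. The Borsuk–Ulam theorem states that every such map has a zero. At a zero, write $\phi_a=\pm\theta_{q_1}$ and put $R=S_qG$. Then $R\perp U_1,\dots,U_k$, so

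$$\|\Gamma R\|\le\eta_{k+1}\|R\|.$$

By Lemma 1, $E=\theta_qR$ and $\|E\|=\|R\|$. For $H\in\mathcal K_q$, the matrix $H/\theta_q$ is antistable. Since $\theta_q$ is scalar,

$$\langle Ev,H\rangle=\langle Rv,H/\theta_q\rangle=\langle[Rv]_-,H/\theta_q\rangle .$$

Hence $\|\Pi_q(Ev)\|\le\|[Rv]_-\|$. The same argument applies to $wE$ and $wEv$, and (3.1) follows.

(iii) Since $\eta_{\nu+1}=0$, the four matrices $E$, $Ev$, $wE$ and $wEv$ are orthogonal to $\mathcal K_q$. These are the normal equations for minimizing the four errors over $\mathcal K_q$. A minimal realization of $\tilde G_r$ has $q(\tilde A_r)=0$, so $\mathcal T_i,\mathcal T_o\subset\mathcal K_q$. This gives (2.6) and (2.7).

(iv) Take $q_0$ to be the characteristic polynomial of a minimal realization of $H$. Then $H\in\mathcal K_q$, and (iii) applies. ∎

Suppose that the weights have no common pole. By (2.5), Lemma 1(ii) and the proof of (i), the condition $\Gamma S_qG=0$ is equivalent to the $N$ scalar equations

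$$C\,\theta_q(-A)\,P_{12}=0,\qquad Q_{12}^T\,\theta_q(-A)\,B=0.\tag{3.3}$$

The construction then takes the following form.

**Algorithm 1: Pole completion**

***Input:*** $G$; weights $V,W$ with no common pole; a monic Hurwitz polynomial $q_0$.

***Output:*** A stable jointly pseudo-optimal ROM.

(i) Compute $P_{12}$ and $Q_{12}$ from (2.4).

(ii) Find a monic Hurwitz $q_1$ of degree at most $N$ such that $q=q_0q_1$ satisfies (3.3). The proof of Theorem 1 shows that one exists.

(iii) Return the *unweighted* pseudo-optimal model $\Pi_qG$.

**Remark 1.** The usefulness of matching $CP_{12}$ and $Q_{12}^TB$ is already visible in the proof of Theorem 3.2 of Zulfiqar et al. (2021b). There the matching follows from the hypothesis that the whole matrices $P_{12}$ and $Q_{12}$ are reproduced. The new point is that the matching can always be achieved together with stability and pseudo-optimality, at a cost independent of the order of $G$.

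### 3.2 From single-sided to double-sided pseudo-optimality

The models of Theorem 1 are built in a special way. We now consider arbitrary solutions of (2.6). The SISO case rests on a count of zeros.

**Lemma 3.** Let the weights be SISO, with $n_v,n_w\ge1$ and no common pole. Let $x,y$ be real polynomials, not both zero, with $\deg x<n_v$ and $\deg y<n_w$. Then

$$P=z_w\,x\,d_v-z_v\,y\,d_w\tag{3.4}$$

is nonzero and has at most $2N-2$ zeros in the open right half-plane, counted with multiplicity.

**Proof.** Suppose that $P=0$. Then both $x$ and $y$ are nonzero. Since $d_v$ is coprime to $z_vd_w$, it divides $y$, so $n_v<n_w$. By symmetry $n_w<n_v$, a contradiction.

We have $\deg P\le2N-1$. Suppose that $P$ has $2N-1$ zeros in the open right half-plane, so that it has no other zeros. Then $y\ne0$, since otherwise $d_v$ would divide $P$. Factor

$$y(j\omega)d_w(j\omega)=g_0(\omega)g(\omega),$$

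where $g_0$ is a real polynomial and the complex polynomial $g$ has no real zero.

Let $\omega$ run over the real line. The net change in the argument of $P(j\omega)$ is $-(2N-1)\pi$. The net change for $g$ is at least $\pi$, because $d_w$ has $n_w$ left half-plane zeros and $y$ has at most $n_w-1$ right half-plane zeros. The argument of $P(j\omega)\overline{g(\omega)}$ thus falls by at least $2N\pi$. Its imaginary part must change sign at least $2N-1$ times.

On the other hand, the second term of (3.4) becomes real after multiplication by $\bar g$. Therefore

$$\operatorname{Im}\big(P(j\omega)\overline{g(\omega)}\big)=z_w(j\omega)\operatorname{Im}\big(x(j\omega)d_v(j\omega)\overline{g(\omega)}\big).$$

The first factor on the right is nonnegative, and the second is a polynomial of degree at most $2N-2$. This allows at most $2N-2$ sign changes, a contradiction. ∎

**Theorem 2.** Suppose that the weights have no common pole.

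(i) Let $m=p=1$ and $n_v,n_w\ge1$. Every jointly pseudo-optimal ROM of order $r\ge2N-1$ is double-sided pseudo-optimal. If $q$ is its denominator, it minimizes $\|WEV\|$ over $\mathcal K_q$, and

$$\|WEV\|^2=\|WGV\|^2-\|W\tilde G_rV\|^2.\tag{3.5}$$

(ii) In the setting of (i), suppose also that $z_v$ and $z_w$ have no common zero in the open right half-plane. A ROM of order $r\ge2N-1$ with denominator $q$ is jointly pseudo-optimal if and only if it interpolates $G$ at all zeros of $q(-s)d(-s)$, counted with multiplicity.

(iii) For any $m,p$ and $r\ge N$, there is a proper algebraic subset $\mathcal Z_r$ of the triples $(\tilde A_r,\tilde B_r,\tilde C_r)$, independent of $G$, such that every jointly pseudo-optimal ROM outside $\mathcal Z_r$ is double-sided pseudo-optimal.

**Proof.** We begin with general $m$ and $p$. Let the ROM satisfy (2.6). Put $\alpha=[Ev]_-\in\mathcal A$ and $\beta=[wE]_-\in\mathcal B$, and define

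$$\Phi=[wE]_+\,v-w\,[Ev]_+=w\alpha-\beta v.\tag{3.6}$$

The second expression shows that $P=d(s)d(-s)\Phi$ is a polynomial matrix. It lies in a space $\mathcal S$ of dimension at most $N$ that depends only on the weights.

By (2.8), both $[Ev]_+\tilde G_r^\sim$ and $\tilde G_r^\sim[wE]_+$ are stable. The first expression in (3.6) gives

$$\operatorname{tr}(P\tilde G_r^\sim)=d(s)d(-s)\Big(\operatorname{tr}\big(\tilde G_r^\sim[wE]_+v\big)-\operatorname{tr}\big(w[Ev]_+\tilde G_r^\sim\big)\Big).$$

The right side has no pole in the closed right half-plane, since $d(s)d(-s)$ clears the denominators of $v$ and $w$. The left side has no pole elsewhere. Thus

$$\operatorname{tr}(P\tilde G_r^\sim)\ \text{ is a polynomial}.\tag{3.7}$$

(i) Write $\alpha=x/d_v(-s)$ and $\beta=y/d_w(-s)$. Then $P$ has the form (3.4), and (3.7) says that $q(-s)$ divides $P$. Since $r\ge2N-1$, Lemma 3 forces $x=y=0$. Hence $Ev$ and $Ew$ are stable.

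In the SISO case $\mathcal T_i=\mathcal T_o=\mathcal K_q$. By (2.6) and Lemma 1, the function $R=E/\theta_q$ has $Rv$ and $Rw$ stable. A right half-plane pole of $Rvw$ would have to be a pole of both $w$ and $v$. So $Rvw$ is stable, and $Evw\perp\mathcal K_q$. This proves (2.7), the minimizing property and (3.5).

(ii) The interpolation condition says that $R/\theta_d$ is stable. If it holds, then $Rv$ and $Rw$ are stable, and (2.6) follows from Lemma 1.

Conversely, (2.6) makes $Rv$ and $Rw$ stable, as shown in (i). Since $v$ and $w$ do not vanish together in the open right half-plane, $R$ is analytic there. The fractions (2.1) are in lowest terms, so $R$ vanishes at the zeros of $d_v(-s)$ and $d_w(-s)$ to their full multiplicities. These polynomials are coprime, and hence $R/\theta_d$ is stable.

(iii) Let $\mathcal Z_r$ consist of the triples for which $\tilde A_r$ shares an eigenvalue with $A_v$ or $A_w$, or some nonzero $P\in\mathcal S$ satisfies (3.7). The first condition defines a proper algebraic set.

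Condition (3.7) says that the coefficients of all negative powers of $s$ in the expansion at infinity vanish. These coefficients are linear in $P$ and polynomial in the triple. The existence of a nonzero solution is thus expressed by the vanishing of minors, and is also an algebraic condition.

To see that this second set is proper, take $\tilde G_r=\sum_{i=1}^rc_ib_i^T/(s+\sigma_i)$ with distinct $\sigma_i>0$. Then (3.7) reads $c_i^TP(\sigma_i)b_i=0$ for all $i$. Choose $(\sigma_i,b_i,c_i)$ successively. As long as a nonzero solution $P$ remains, the next equation can be chosen to exclude it. After at most $N$ steps only $P=0$ remains.

Now let the ROM lie outside $\mathcal Z_r$, so that $\Phi=0$. Put $Z=w[Ev]_+=[wE]_+v$. Since the weights have no common pole, $Z$ is stable. For the same reason, $wEv-Z=w\alpha=\beta v$ is antistable. Therefore $Z=[wEv]_+$. Consider

$$Z\tilde B_r^T(-sI-\tilde A_r^T)^{-1}=w\cdot\big([Ev]_+\tilde B_r^T(-sI-\tilde A_r^T)^{-1}\big).$$

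A right half-plane pole of the left side is an eigenvalue of $-\tilde A_r$. By (2.8), a right half-plane pole of the right side is an eigenvalue of $-A_w$. So there is no such pole, and $Z\perp\mathcal T_i$. The dual argument, using $Z=[wE]_+v$, gives $Z\perp\mathcal T_o$. ∎

**Remark 2.** Under the hypotheses of (ii), the jointly pseudo-optimal ROMs depend on the weights only through their poles. They are ordinary PORK models that also interpolate at the mirror images of those poles. Interpolation at such points is the heuristic of Anić et al. (2013), and for distinct points its sufficiency follows from their formula for $\mathscr F$. Part (ii) shows that with two weights it is also necessary.

### 3.3 Sharpness of the threshold

By (3.5), a ROM covered by Theorem 2(i) is never worse than the zero model. Even this conclusion fails if either the bound on the order or the hypothesis on the poles is dropped.

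**Theorem 3.** Let $m=p=1$.

(i) If the weights have a common pole, then for every $r\ge1$ there are a stable $G$ and a jointly pseudo-optimal ROM of order $r$ with

$$\|W(G-\tilde G_r)V\|>\|WGV\|.\tag{3.8}$$

(ii) For all $n_v,n_w\ge1$, there are weights of these orders with no common pole such that, for every $1\le r\le2N-2$, some stable $G$ has a jointly pseudo-optimal ROM of order $r$ satisfying (3.8).

**Proof.** It suffices to find a stable $E$ and a monic Hurwitz $q$ of degree $r$ with

$$Ev\perp\mathcal K_q,\qquad Ew\perp\mathcal K_q,\qquad Evw\not\perp\mathcal K_q.\tag{3.9}$$

Indeed, the models of exact order $r$ are dense in $\mathcal K_q$, so one of them, $H$, has $\langle Evw,H\rangle<0$. The ROM $\tilde G_r=\varepsilon H$ is jointly pseudo-optimal for $G=E+\varepsilon H$, and

$$\|WGV\|^2=\|WEV\|^2+2\varepsilon\langle Evw,H\rangle+O(\varepsilon^2).$$

This gives (3.8) for small $\varepsilon>0$.

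(i) Let $\ell$ be the monic least common multiple of $d_v$ and $d_w$, and put $R=\theta_\ell/(s+1)$. Then $Rv$ and $Rw$ are stable. At the mirror image of a common pole, the pole orders of $v$ and $w$ add, whereas $R$ vanishes only to the larger of the two orders. Thus $\gamma=[Rvw]_-\neq0$.

Choose $\sigma>0$ with $\gamma(-\sigma)\ne0$, and put $q=(s+\sigma)^r$ and $E=\theta_qR$. The first two relations in (3.9) follow from Lemma 1. The function $\theta_q/(\sigma-s)$ belongs to $\mathcal K_q$, and by (2.2) its inner product with $Evw$ is $\gamma(-\sigma)\ne0$.

(ii) *Construction of the weights.* We show that the bound of Lemma 3 is attained. Put

$$f=\frac{z_w\,x\,d_v}{z_v\,y\,d_w}.$$

By induction on the orders, we construct $V,W,x,y$ with these properties:

- The zeros and poles of $V$ and $W$ are negative and pairwise distinct.
- The polynomials $x,y$ have degrees $n_v-1,n_w-1$, and all their zeros are positive.
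- The number $c=f(0)$ is positive and different from $1$.
- The function $f-1$ has $2N-2$ simple positive zeros.

For $n_v=n_w=1$, take $V=1/(s+4)$, $W=(s+5)/(s+19)$, $x=1$ and $y=6$. Then $c=50/57$ and

$$P=(25-s^2)(s+4)-6(s+19)=-(s-1)(s-2)(s+7).\tag{3.10}$$

To raise $n_v$ by one, multiply $V$ by $(s+\varepsilon)/(s+\varepsilon\mu)$ and $x$ by $\varepsilon\xi-s$, where $\mu,\xi>0$ and $\mu\xi=c^{-2}$. The function $f$ is multiplied by $\kappa(s/\varepsilon)$, where

$$\kappa(z)=\frac{(\xi-z)(\mu+z)}{1-z^2},\qquad\kappa(\infty)=1 .$$

For $\xi\neq1$, the positive solutions of $c\,\kappa(z)=1$ are the positive roots of

$$z^2-\frac{c(\mu-\xi)}{1-c}\,z+\frac1c=0 .$$

Choose $\mu-\xi$ with the sign of $1-c$ and with large modulus. Then $\mu,\xi\ne1$, and there are two distinct positive roots $z_1,z_2$.

As $\varepsilon\to0$, the function $f(s)\kappa(s/\varepsilon)$ converges uniformly to $f(s)$ near each old zero of $f-1$. Also, $f(\varepsilon z)\kappa(z)$ converges uniformly to $c\,\kappa(z)$ near $z_1$ and $z_2$. For small $\varepsilon>0$, the old simple positive zeros therefore persist, and two new ones appear near $\varepsilon z_1$ and $\varepsilon z_2$. The new value at the origin is $1/c$, and the other properties are retained. To raise $n_w$, apply the same step to $W$, $y$ and $1/f$.

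*Construction of the error.* Let $\sigma_1,\dots,\sigma_{2N-2}$ be the zeros just obtained. After multiplying $x$ by a constant close to $1$, we may assume that none is a zero of $z_vz_wd(-s)$. Put $\alpha=x/d_v(-s)$ and $\beta=y/d_w(-s)$. The requirements

$$[Ev]_-=\alpha,\qquad[Ew]_-=\beta,\qquad E(\sigma_i)=\alpha(\sigma_i)/v(\sigma_i)$$

prescribe real values of $E$ at $3N-2$ distinct positive points. They are met by a stable $E$ with denominator $(s+1)^{3N-2}$. Then $[Ev]_+(\sigma_i)=0$. Since $P(\sigma_i)=0$, the identity (3.6) also gives $[Ew]_+(\sigma_i)=0$.

Consider

$$\Psi=[Evw]_+-w[Ev]_+=[w\alpha]_+-\big[w[Ev]_+\big]_- .$$

This function is strictly proper, and its denominator divides $d_w(s)d_w(-s)$. Its stable part $[w\alpha]_+$ is nonzero, because $\alpha$ has no left half-plane zero. So $\Psi$ has at most $2n_w-1<2N-2$ zeros. Hence $[Evw]_+(\sigma_{i_0})=\Psi(\sigma_{i_0})\ne0$ for some $i_0$.

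Let $q$ be the product of $r$ distinct factors $s+\sigma_i$, including $s+\sigma_{i_0}$. Then (2.2) gives (3.9). ∎

**Remark 3.** Part (i) covers the choice $V=W$ of a nonconstant weight, as in the building example of Zulfiqar et al. (2021a). It does not say that the ROMs computed there are inaccurate. It shows that their accuracy cannot be deduced from (2.6).

### 3.4 The number of additional poles

In the SISO case, Theorem 1 matches any model of order $\rho$ with at most $\rho+N$ states. One state fewer can cost an arbitrarily large factor in the error.

**Theorem 4.** Let the weights satisfy the hypotheses of Theorem 2(ii), and suppose that they have no zero on the imaginary axis or at infinity. Let $\rho\ge2N-1$ and $K>0$. There are a stable $G$ and a stable model $H\ne G$ of order $\rho$ such that every jointly pseudo-optimal ROM of order less than $\rho+N$ satisfies

$$\|W(G-\tilde G_r)V\|>K\,\|W(G-H)V\| .$$

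**Proof.** The norms $\|WFV\|$ and $\|F\|$ are equivalent. Since $K$ is arbitrary, it suffices to prove the inequality for the unweighted norm.

Let $G_1$ be a multiple of $1/d$ with $\|G_1\|=1$. It has order $N$, so $S_{q_1}G_1\ne0$ whenever $\deg q_1<N$. By Lemma 2 and compactness of the sphere,

$$\delta=\min_{\deg q_1<N}\|S_{q_1}G_1\|>0 .$$

Let $q_0=(s+\tau)^\rho$. As $\tau\to\infty$, the function $\theta_{q_0}$ tends to $1$ pointwise. Hence $\|\Pi_{q_0}F\|=\|[F/\theta_{q_0}]_-\|\to0$ for each stable $F$. Since $\mathcal K_d$ is finite-dimensional, we can fix $\tau$ so that the operator norms satisfy

$$\|\Pi_d\Pi_{q_0}\|=\|\Pi_{q_0}\Pi_d\|\le\frac{\delta}{2(K+1)}.\tag{3.11}$$

Put $H=1/q_0$ and $G_\varepsilon=H+\varepsilon\theta_{q_0}G_1$, so that $\|G_\varepsilon-H\|=\varepsilon$.

Suppose that, along a sequence $\varepsilon\downarrow0$, the system $G_\varepsilon$ has a jointly pseudo-optimal ROM of order $r<\rho+N$ with $\|E\|\le K\varepsilon$. Let $q$, which depends on $\varepsilon$, be its denominator. By Lemma 1,

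$$S_qH\in\mathcal K_{q_0},\qquad\|S_qH\|\le\|H-\tilde G_r\|\le(K+1)\varepsilon.\tag{3.12}$$

Pass to a subsequence on which $r$ is constant. By Lemma 2, along a further subsequence there are a fixed sign and a monic Hurwitz $q_*$ of degree at most $r$ such that $S_qF\to\pm S_{q_*}F$ for every stable $F$. By (3.12), $S_{q_*}H=0$. Thus $q_*=q_0q_1$ with $\deg q_1<N$. In particular, $r\ge\rho\ge2N-1$.

Theorem 2(ii) now shows that $E/(\theta_q\theta_d)$ is stable. Consequently $S_qG_\varepsilon=E/\theta_q$ is orthogonal to $\mathcal K_d$. With (3.11) and (3.12), this gives

$$\|\Pi_dS_q(\theta_{q_0}G_1)\|=\varepsilon^{-1}\|\Pi_dS_qH\|\le\delta/2 .$$

The left side converges to $\|\Pi_dS_{q_1}G_1\|$. By Lemma 1(ii), $S_{q_1}G_1\in\mathcal K_d$, so the limit is at least $\delta$. This contradiction shows that $G=G_\varepsilon$ has the required property for all small $\varepsilon>0$. ∎

## 4. Computational Cost

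Algorithm 1 requires no Lyapunov equation of the size of $A$. When the weights have low order, step (i) consists of the two Sylvester equations with one small dimension that D-POWI also solves. Step (iii) is one run of block PORK. The products $\theta_{q_0}(-A)B$ and $C\theta_{q_0}(-A)$ are formed once. Each evaluation of (3.3) then needs at most $N$ shifted factorizations of $A$, with $m+p$ right-hand sides each.

Step (ii) is a nonlinear problem with $N$ equations and at most $N$ unknowns, whatever the orders of $G$ and $q_0$. We have proved that it is solvable, but we give no bound on the work needed to solve it.

When the weights have high order, as is common in controller reduction, $N$ additional poles may be too many. Inequality (3.1) then bounds the residual in the optimality conditions that can be achieved with $k<N$ additional poles.

## 5. Numerical Validation

Both examples use exact arithmetic and can be repeated by hand.

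**An exact jointly pseudo-optimal model.** Let

$$G=\frac5{s+1}+\frac{210}{s+3}+\frac{126}{s+5},\qquad V=\frac1{s+1},\qquad W=\frac s{s+3}.$$

Here $N=2$. Take $q_0=1$ and $q=(s+2)(s+4)$. Lemma 1(ii) gives

$$S_qG=\frac1{s+1}-\frac6{s+3}+\frac6{s+5}=\frac{(s-1)(s-3)}{(s+1)(s+3)(s+5)}.$$

This vanishes at $1$ and $3$, so (3.3) holds. Algorithm 1 with this choice returns

$$\tilde G_r=\frac{60}{s+2}+\frac{280}{s+4}.$$

Both $G$ and $\tilde G_r$ take the values $76$, $185/3$, $52$ and $45$ at $s=1,2,3,4$. The ROM minimizes all four errors (3.2) for its denominator. It continues to do so if the numerators of the weights are changed.

**Failure just below the threshold.** Take $V=1/(s+4)$ and $W=(s+5)/(s+19)$, as in (3.10). The threshold is $2N-1=3$. Let $E$ be stable with

$$E(1)=5,\qquad E(2)=6,\qquad E(4)=8,\qquad E(19)=-19/28 .$$

Then $[Ev]_-=1/(4-s)$ and $[Ew]_-=6/(19-s)$. Both $[Ev]_+$ and $[Ew]_+$ vanish at $1$ and $2$, whereas

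$$[Evw]_+(1)=\frac1{69},\qquad[Evw]_+(2)=\frac2{115}.$$

The second-order model $\tilde G_r=-\varepsilon/(s+1)-\varepsilon/(s+2)$ is jointly pseudo-optimal for $G=E+\tilde G_r$, yet

$$\|WGV\|^2=\|WEV\|^2-\frac{22}{345}\,\varepsilon+O(\varepsilon^2).$$

It is worse than the zero model for small $\varepsilon>0$. By Theorem 2, this cannot happen for these weights at any order $r\ge3$.

## 6. Conclusion

The two conditions sought by D-POWI can be satisfied exactly, with stability and without loss of accuracy, by adding a number of poles that depends only on the weights. For nonconstant SISO weights with no common pole and no all-pass factor, they imply double-sided pseudo-optimality from order $2(n_v+n_w)-1$ onward, and no smaller threshold holds for all such weights. For generic SISO weights, the worst-case number of additional states is exactly $n_v+n_w$.

The models constructed here need not be stationary with respect to their poles. We have not determined whether the factor $\min(m,p)$ in Theorem 1 is necessary, or whether (3.3) can be solved in polynomial time.
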